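# Unmixing Random Bucket Orders with Generic Weights from One Exact Pair Order Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A population with several kinds of preferences can be described by a mixture of bucket orders, that is, of rankings with ties. We ask how many components can be recovered from the pair order matrix of the mixture alone.

We study a random model on $n$ items. The components have arbitrary shapes that can be cut into three parts of linear size, and their items are placed independently at random. The weights have polynomially many random bits, and the matrix is known exactly. We give a polynomial-time algorithm that, with high probability, recovers up to $n^2/(\ln n)^{20}$ components and their weights exactly. This is optimal up to the logarithmic factor. The best earlier guarantee we know of, for random total orders with generic weights, allows $o(\log n)$ components.

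The same number of random components can be recovered from polynomially many sampled comparisons, without generic weights, if the data come from several populations whose weight matrix is well conditioned.

**Keywords:** Ranking, bucket order, mixture model, pairwise comparisons, tensor decomposition

## 1. INTRODUCTION

Preference data are often reduced to a table that gives, for each pair of items, the fraction of a population that puts one before the other. Gionis, Mannila, Puolamäki and Ukkonen [9] call this table the *pair order matrix* and show how to approximate it by a single bucket order. They close by proposing to find several bucket orders by mixture modeling.

Suppose, for instance, that the audience of a film service consists of $k$ groups, each of which sorts the $n$ films into its own grades. The pair order matrix averages over the groups. It does not say whether the viewers who prefer film $t$ to film $u$ are also those who prefer $v$ to $w$. Can the groups be reconstructed anyway?

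In the worst case they cannot, even for $k=2$. Farias, Jagabathula and Shah [7] therefore considered random total orders with random real weights. They proved that exact pairwise data determine the mixture when $k=o(\log n)$. Their method needs, for each component, a pair on which it disagrees with all the others, and such pairs disappear once $k$ is much larger than $\log n$. Yet the matrix has $\binom n2$ free entries.

We close this gap up to a polylogarithmic factor, with an efficient algorithm. For independent random bucket orders with three substantial parts and generic weights, **one exact pair order matrix determines up to $n^2/(\ln n)^{20}$ components, and they can be found in polynomial time.**

The method has two stages. A known lattice technique first finds the linear span of the components. The main work is to locate the components inside this span, whose dimension is almost that of the whole space. Once its row and column means are removed, the matrix of a bucket order has much of its norm in a few singular values. We prove that the sum of fourth powers of the singular values singles out the components. A spectral procedure finds them approximately on one half of the items, and the other half makes the answer exact.

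Only the first stage needs high precision. Some such requirement is unavoidable: recovering $n^{1+c}$ random total orders from one matrix needs weights with $\Omega(n^c\log n)$ bits. The second stage tolerates inverse-polynomial noise.

Section 2 defines the model and Section 3 establishes its limits. Section 4 presents the algorithm and the main theorems, which are proved in Section 5. Section 6 treats sampled data, Section 7 discusses earlier work, and Section 8 concludes.

## 2. BASIC DEFINITIONS

Let $M$ be a set of $n$ items, and put $N=\binom n2$ and $\ell=\ln n$. A *bucket order* $B$ is an ordered partition of $M$. Its matrix $C^B$ has $C^B_{tu}=1$, $\frac12$ or $0$ according as $t$ is in an earlier bucket than $u$, the same bucket, or a later one. We mostly use the skew-symmetric *sign matrix* $S^B=2C^B-J$, where $J$ is the all-ones matrix.

A *mixture* consists of bucket orders $B_1,\dots,B_k$ and positive weights $w_i$ that sum to 1. Its pair order matrix is $C=\sum_i w_iC^{B_i}$. We write
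$$S_i=S^{B_i},\qquad V=\operatorname{span}\{S_1,\dots,S_k\},$$
so that $2C-J=\sum_i w_iS_i$.

**PROBLEM 1.** *Given $C$, find $k$, the bucket orders and their weights.*

**Example.** Mix the orders $abcd$ and $badc$ with equal weights. The resulting matrix is also that of the equal mixture of $abdc$ and $bacd$, and that of the single bucket order $\langle\{a,b\},\{c,d\}\rangle$. Problem 1 therefore needs assumptions.

**Random components.** Fix a constant $\alpha>0$. The *shape* of a bucket order is its sequence of bucket sizes. A shape is *$\alpha$-spread* if the buckets can be divided into three consecutive runs, each holding at least $\alpha n$ items. Total orders and orders with three equal buckets are examples. The components are *random and $\alpha$-spread* if each has an arbitrary fixed $\alpha$-spread shape, filled by an independent uniformly random permutation of $M$. The shapes may differ and are unknown to the algorithm.

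**Generic weights.** The weights are *generic* if $w_i=a_i/\sum_j a_j$, where, given the components, the $a_i$ are independent positive integers and none takes any value with probability above $2^{-b}$, for some $b\ge n^4\log_2 n$. Any weight vector can be made generic by an arbitrarily small perturbation. This is a finite-precision version of the weight model in [7].

**Conventions.** The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The Euclidean and operator norms are $\|\cdot\|$. The distance between two subspaces is the operator norm of the difference of their orthogonal projectors.

*With high probability* means with probability $1-O(n^{-A})$ for every fixed $A$. Constants in asymptotic notation may depend on $\alpha$ and $A$, and $n$ is assumed large. We freely take union bounds over polynomially many such events.

## 3. PROPERTIES OF THE MODEL

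**Number of components and precision.** Counting gives two limits that apply to every algorithm.

**OBSERVATION 1.** *Let $k\le 2^n$, and let the $a_i$ be independent and uniform on $\{1,\dots,2^b\}$.*

*(i) If $k\ge N+3$ and $b\ge n^4\log_2n$, every algorithm finds the weights with probability $o(1)$.*

*(ii) If the components are independent uniform total orders and some algorithm finds them with probability at least $\frac12$, then*
$$b\ \ge\ \frac{k\log_2(n!/k)-1}{N+1}-\log_2(3k).$$

PROOF. The matrix $C$ is determined by $\sum_i a_i$ and the $N$ upper entries of $\sum_i a_iS_i$. It therefore takes at most $Q=(3k2^b)^{N+1}$ values. The success probability is at most $Q$ times the largest probability of a single answer.

A given multiset of weights has probability at most $k^k2^{-b(k-1)}$. So the success probability in (i) is at most $(3k)^{2k}2^{-b(k-N-2)}$. This tends to zero because $k-N-2\ge k/(N+3)$.

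A given set of components has probability at most $(k/n!)^k$. Thus $Q(k/n!)^k\ge\frac12$, which is (ii). □

**Two buckets are not enough.** A two-bucket order has $S_{tu}=f(t)-f(u)$, where $f$ is the indicator of its first bucket. These matrices lie in a space of dimension $n-1$. By Carathéodory's theorem, any mixture of such orders has the same matrix as a mixture of at most $n$ of them. This is why we require three parts.

**The cyclic part.** Let $I\subseteq M$ have $m$ items and let $H=\mathrm{Id}-J/m$. For a skew-symmetric matrix $Y$ define
$$\kappa_I(Y)=H\,Y[I,I]\,H,\qquad \partial Y(t,u,v)=Y_{tu}+Y_{uv}+Y_{vt}.$$
We call $\kappa_I(Y)$ the *cyclic part* of $Y$ on $I$. The map $\kappa_I$ does not increase the Frobenius norm, and expanding the product gives
$$\kappa_I(Y)_{tu}=\frac1m\sum_{v\in I}\partial Y(t,u,v).\tag{1}$$
For a sign matrix, $\partial S(t,u,v)$ is $\pm1$ if the three items are in different buckets, and $0$ otherwise.

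**OBSERVATION 2.** *Suppose that three consecutive runs of buckets each contain at least $\alpha m/2$ items of $I$. Put $\sigma=\|\kappa_I(S)\|_F$ and $K=\kappa_I(S)/\sigma$. Then*
$$\alpha m/4\le\sigma\le m,\qquad (\alpha/4)^4\le\operatorname{tr}K^4\le1 .$$

PROOF. Let $p_1,p_2,p_3$ be the uniform probability vectors on the three runs within $I$. Put $x=p_1-p_2$ and $y=p_2-p_3$. Both sum to zero, so $x^T\kappa_I(S)y=x^TS[I,I]y=1$. Since $\|x\|\|y\|\le4/(\alpha m)$, we have $\|\kappa_I(S)\|\ge\alpha m/4$. Clearly $\sigma\le m$. Finally, $\operatorname{tr}K^4$ is the sum of the fourth powers of the singular values of $K$. □

## 4. THE UNMIXING ALGORITHM

### 4.1 Description of the algorithm

We first compute $V$ from $C$ by lattice reduction (Section 5.1). Algorithm 1 then finds each $S_i$ up to sign. Solving a linear system gives the weights, and their positivity fixes the signs.

Algorithm 1 accepts an approximation $V'$ of $V$. It splits $M$ into fixed halves $M_1,M_2$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. We write $\kappa_1,\kappa_2$ for the corresponding cyclic parts. For a list $\mathbf X=(X_1,\dots,X_r)$ of skew-symmetric matrices, define the symmetric $r^2\times r^2$ matrix
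$$T(\mathbf X)_{(a,c),(b,d)}=\operatorname{tr}(X_aX_bX_cX_d).$$
Note that a row is indexed by two *opposite* factors of the trace.

**Algorithm 1.** UNMIX$(V')$

Set $U_0=\kappa_1(V')$ and $F=\emptyset$. Repeat the following steps $\dim V'$ times, then return $F$.

1. Let $\mathbf X=(X_1,\dots,X_r)$ be an orthonormal basis of the subspace of $U_0$ orthogonal to all $\kappa_1(S)$ with $S\in F$. View $T(\mathbf X)$ as a quadratic form on symmetric $r\times r$ matrices. Let $W$ be the span of its top $r$ eigenvectors.
2. Apply the procedure of Lemma 3 to $W$, obtaining a unit vector $x$. Set $X=\sum_ax_aX_a$.
3. Repeat $\lceil3\log_2n\rceil$ times: replace $X$ by the projection of $-X^3$ onto $U_0$, scaled to Frobenius norm 1.
4. Find $Y\in V'$ with $\kappa_1(Y)=X$. Compute $\partial Y$ on all triples from $M_2$, divide by the largest absolute value, and round to integers. Average over the third item to obtain a matrix $Z$.
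5. Find $Y'\in V'$ that minimizes $\|\kappa_2(Y')-Z\|_F$. Round its entries to integers and add the result to $F$.

We describe eigenvalue computations as exact. Inverse-polynomial accuracy suffices, since the estimates below have slack and the output is rounded.

### 4.2 Theoretical results

**THEOREM 1.** *Fix $\alpha>0$. Let $C$ be the exact pair order matrix of a mixture of $k\le n^2/(\ln n)^{20}$ random $\alpha$-spread bucket orders with generic weights. With high probability:*

*(i) the algorithm, given only $C$, returns all components and weights exactly, in time polynomial in the size of its input;*

*(ii) no other mixture of at most $k$ bucket orders, with any shapes and any real weights, has matrix $C$.*

By Observation 1(i), the bound on $k$ cannot be raised to $\binom n2+3$. The core of Theorem 1 is the following statement, which does not involve weights.

**THEOREM 2.** *Fix $\alpha>0$, and take $k\le n^2/(\ln n)^{20}$ random $\alpha$-spread bucket orders. With high probability the following holds for every subspace $V'$ of skew-symmetric matrices within distance $n^{-4}$ of $V$: Algorithm 1 runs in polynomial time and returns $S_1,\dots,S_k$, up to order and signs.*

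## 5. ANALYSIS

### 5.1 Finding the span

This step is the orthogonal lattice method of Nguyen and Stern [17]. Identify a skew-symmetric matrix with the vector of its $N$ upper entries, and put $y=2C-J$.

**LEMMA 1.** *Suppose the weights are generic. With high probability, $V$ can be computed from $C$ in polynomial time, and every subspace that contains $y$ and is spanned by sign matrices contains $V$.*

PROOF. If a subspace is spanned by vectors in $\{0,\pm1\}^N$, its orthogonal complement is spanned by integer vectors of length at most $N^N$. This follows from Cramer's rule and Hadamard's inequality.

Put $R=(2N)^N$. For an integer vector $z\notin V^\perp$, some $\langle z,S_i\rangle$ is nonzero. Given the other $a_j$, at most one value of $a_i$ makes $z$ orthogonal to $y$. There are at most $(3R)^N$ integer vectors of length at most $R$, and $(3R)^N2^{-b}\le2^{-n}$. Hence, with high probability, every integer vector of length at most $R$ that is orthogonal to $y$ lies in $V^\perp$. Together with the first paragraph, this proves the second assertion.

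Compute an LLL-reduced basis of the lattice $\mathbb Z^N\cap y^\perp$. If a lattice of rank at most $N$ has $s$ independent vectors of length at most $L$, the first $s$ vectors of a reduced basis have length at most $2^{N/2}L$ [13, Proposition 1.12]. Take $s=\dim V^\perp$ and $L=N^N$. It follows that the basis vectors of length at most $R$ span exactly $V^\perp$. □

### 5.2 Traces of four random components

Fix $I\subseteq M$ with $m=|I|\ge n/\ell^2$. Let
$$\sigma_i=\|\kappa_I(S_i)\|_F,\qquad K_i=\kappa_I(S_i)/\sigma_i,\qquad\lambda_i=\operatorname{tr}K_i^4 .$$
Let $\Phi$ be the map $x\mapsto\sum_ix_iK_i$. We identify such a map with its list of matrices. Put
$$T_0=\sum_i\lambda_i(e_i\otimes e_i)(e_i\otimes e_i)^T .$$

**LEMMA 2.** *For $k\le n^2/\ell^{20}$ random $\alpha$-spread components, with high probability, all $\sigma_i=\Theta(m)$, all $\lambda_i=\Theta(1)$, and*
$$\|\Phi^T\Phi-\mathrm{Id}\|=O(1/\ell),\qquad\|T(\Phi)-T_0\|=O(1/\ell).$$

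PROOF. By Hoeffding's inequality for sampling without replacement, Observation 2 applies to every component with high probability. Condition on the shapes induced on $I$. The restrictions to $I$ are then independent and uniformly labeled. Put $\rho=k/m^2\le\ell^{-16}$.

*Step 1: single entries.* Let $r_i(t)\in\{1,\dots,m\}$ be the index of the bucket of $t$ in the restriction of $B_i$. Then $(S_i)_{tu}=\operatorname{sgn}(r_i(u)-r_i(t))$.

Regard sgn as a function on $\mathbb Z_{2m}$, with value 0 at $m$. Its mean is zero. Summing geometric series shows that its $j$th Fourier coefficient is $O(1/\min(j,2m-j))$. Therefore
$$K_i=\sum_j\gamma_{ij}h_{ij}h_{ij}^*,\qquad\sum_j|\gamma_{ij}|=O(\ell),$$
where $h_{ij}$ is $H$ applied to the vector with entries $m^{-1/2}\exp(\pi\sqrt{-1}\,jr_i(t)/m)$. Each $h_{ij}$ has sum zero, norm at most 1, and entries of size at most $2/\sqrt m$.

For $i\ne i'$, the inner product $h_{ij}^*h_{i'j'}$ has mean zero over the labeling of $B_i$. A transposition of labels changes it by $O(1/m)$. Azuma's inequality, exposing the permutation one value at a time, shows that with high probability all these products are $O(\sqrt{\ell/m})$.

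Expanding the traces now gives, for $a\ne b$,
$$|\langle K_a,K_b\rangle|=O(\ell^3/m),\qquad|\operatorname{tr}(K_aK_bK_aK_b)|=O(\ell^6/m^2).\tag{2}$$
If $a,b,c,d$ are not all equal, at least two cyclically adjacent pairs differ, so
$$|\operatorname{tr}(K_aK_bK_cK_d)|=O(\ell^5/m).\tag{3}$$

*Step 2: a stacking estimate.* Let $\mathcal H$ be the space of skew-symmetric $m\times m$ matrices with zero row sums. It has dimension $D=\binom{m-1}2$. Under relabeling it is the exterior square of the standard representation of the symmetric group, which is irreducible [8, Proposition 3.12]. The second-moment operator of $K_a$ is symmetric, commutes with this action, and has trace 1. Hence it equals $\mathrm{Id}/D$.

Let $L$ be a linear map from $\mathcal H$ to matrices of polynomial size, independent of $(K_a)_{a\in\mathcal A}$ for some index set $\mathcal A$. Let $\Lambda$ be the norm of the vertical stack of the matrices $L(E)$, where $E$ runs over an orthonormal basis of $\mathcal H$. Then
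$$\big\|\mathbb E\,L(K_a)^TL(K_a)\big\|=\Lambda^2/D .$$

We use the matrix Chernoff bound [20] in the following form. If $Y_a$ are independent positive semidefinite $d\times d$ matrices with $\|Y_a\|\le R$, then
$$\Pr\Big[\big\|\textstyle\sum_aY_a\big\|\ge s\Big]\le d\,2^{-s/R}\qquad\text{for }s\ge2e\big\|\textstyle\sum_a\mathbb EY_a\big\| .$$
Apply it to $L(K_a)^TL(K_a)$, replaced by zero when its norm exceeds a fixed $R$. With high probability,
$$\max_{a\in\mathcal A}\|L(K_a)\|^2\le R\ \Longrightarrow\ \big\|\operatorname{stack}_{a\in\mathcal A}L(K_a)\big\|^2=O(\rho\Lambda^2+\ell R).\tag{4}$$
By transposition, the same holds for horizontal stacks. Taking $L(X)$ to be $X$ written as a row vector gives $\|\Phi\|^2=O(\ell)$.

We also need a deterministic bound. The trace $\operatorname{tr}(XYZW)$ is the inner product of $X\otimes Z$ with a fixed permutation of the coordinates of $Y\otimes W$. Thus, for any four lists viewed as linear maps,
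$$\big\|\big(\operatorname{tr}(X_aY_bZ_cW_d)\big)_{(a,c),(b,d)}\big\|\le\|\mathbf X\|\,\|\mathbf Y\|\,\|\mathbf Z\|\,\|\mathbf W\| .\tag{5}$$

*Step 3: equality patterns.* Split $T(\Phi)$ into 15 matrices according to which of the four positions $a,b,c,d$ carry equal indices. Four patterns have no singleton class:

- The pattern with all indices equal gives $T_0$.
- The patterns $\{ab\mid cd\}$ and $\{ad\mid bc\}$ have at most one nonzero entry in each row and column. By (3), their norms are $O(\ell^5/m)$.
- The pattern $\{ac\mid bd\}$ occupies a $k\times k$ submatrix. By (2), its norm is $O(\rho\ell^6)$.

Every other pattern has a singleton class and at most one larger class. Fix such a pattern, with $q$ classes. Fix also a coloring of $\{1,\dots,k\}$ by these classes. Keep only the entries in which the index of each class has the color of that class.

We claim the following, with high probability. If all but $j$ singleton positions are frozen at given indices, the resulting submatrix has squared norm $O(\rho\ell^{10+j})$.

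For $j=0$ there are at most $k$ nonzero entries, and (3) gives the claim. For $j\ge1$, choose a free singleton position. The submatrix is a vertical or horizontal stack of matrices $L(K_a)$, where $a$ ranges over the color of that position. The map $L$ involves only the other colors, so it is independent of these $K_a$. Each $L(K_a)$ is covered by the claim for $j-1$.

To bound $\Lambda$, put an orthonormal basis of $\mathcal H$ in the chosen position of (5), and $\Phi$ in the other three. Colors, frozen indices, and equalities within the row pair or column pair select a submatrix. An equality between a row position and a column position selects diagonal blocks. Neither operation increases the norm. Hence $\Lambda^2\le\|\Phi\|^6=O(\ell^3)$, and (4) proves the claim for $j$.

Since $j\le4$, each colored matrix has norm $O(\sqrt\rho\,\ell^7)=O(1/\ell)$ with high probability. The matrix of the pattern is $q^q$ times the average of the colored matrices over all colorings. By Markov's inequality, with high probability the bound fails for at most an $n^{-10}$ fraction of colorings. Every colored matrix has norm at most $k^2$, so these colorings are negligible. This proves the bound on $T(\Phi)-T_0$.

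The matrix $\Phi^T\Phi-\mathrm{Id}$ consists of one pattern with two singleton positions. The same induction applies, starting from (2) and using $\Lambda\le\|\Phi\|$. □

### 5.3 Finding one direction

Lemma 2 will show that $W$ is close to the space of matrices that are diagonal in an unknown basis. Diagonalizing one element of $W$ need not reveal the basis, since the error may greatly exceed the eigenvalue gaps. We instead shrink an almost diagonal projector, in a way that resets the error at each step.

**LEMMA 3.** *Let $\Pi_0$ project the symmetric $r\times r$ matrices onto those that are diagonal in an unknown orthonormal basis $e_1,\dots,e_r$. Suppose we are given a subspace $W$ whose projector $\Pi$ satisfies $\|\Pi-\Pi_0\|\le\varepsilon$, where $\varepsilon$ is below a sufficiently small absolute constant. Then a unit vector within $O(\sqrt\varepsilon)$ of some $\pm e_i$ can be found in polynomial time.*

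PROOF. For an orthogonal projector $P$ on $\mathbb R^r$ of rank $p\ge1$, define its *defect* as
$$\frac{\|P-\Pi_0P\|_F^2}{p}=1-\frac1p\sum_iP_{ii}^2 .$$
Using $\Pi$ in place of $\Pi_0$ gives a computable estimate. The square roots of the defect and of its estimate differ by at most $\varepsilon$.

Start with $P=\mathrm{Id}$. Suppose that $P$ has rank $p\ge2$ and defect at most $10\varepsilon$. We find a nonzero projector of rank at most $3p/4$ with the same bound on the defect.

Let $s$ be the second largest diagonal entry of $P$. The diagonal entries lie in $[0,1]$ and sum to $p$, so $\sum_iP_{ii}^2\le1+s(p-1)$. Hence $s\ge1-20\varepsilon$. Thus two basis vectors, say $e_1$ and $e_2$, satisfy $\|e_i-Pe_i\|^2\le20\varepsilon$.

Projecting $\operatorname{span}\{e_1e_1^T,e_2e_2^T\}$ into $W$ gives a plane on which
$$\|Z-PZP\|_F\le O(\sqrt\varepsilon)\|Z\|_F\le\tfrac1{20}\|Z\|_F .$$
A plane with this property is found by taking the two lowest eigenvectors of the form $\|Z-PZP\|_F^2$ on $W$.

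Write $Z_+$ for the positive part of $Z$. The map $Z\mapsto Z_+$ is the projection onto a convex cone, so it is 1-Lipschitz. On the unit circle of the plane, $f(Z)=\|Z_+\|_F^2$ satisfies $f(-Z)=1-f(Z)$. Among 100 equally spaced points we can therefore find a $Z$ with $f(Z)\in[\frac13,\frac23]$.

Changing the sign of $Z$ if necessary, assume that $(PZP)_+$ has rank at most $p/2$. Let $z_1\ge\dots\ge z_r$ be the eigenvalues of $Z$, with eigenvectors $u_j$. Since $Z_+$ is within $\frac1{20}$ of $(PZP)_+$,
$$\sum_{j>p/2}(z_j)_+^2\le\tfrac1{400}.\tag{6}$$

For $t>0$, let $P_t$ project onto the eigenvectors with $z_j>\sqrt t$, and let $p_t$ be its rank. Then $\int_0^\infty p_t\,dt=f(Z)\ge\frac13$. If $p_t>3p/4$, then $p_t\le3(p_t-p/2)$. By (6), these $t$ contribute at most $\frac3{400}$ to the integral. So the values of $t$ with $1\le p_t\le3p/4$ contribute at least $\frac14$.

Let $d_i$ be the diagonal entries of $\Pi_0Z$, and define $Q_t$ from $\Pi_0Z$ in the same way. Each $Q_t$ is diagonal. By Cauchy–Schwarz,
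$$\int_0^\infty\|P_t-Q_t\|_F^2\,dt=\sum_{j,i}(u_j^Te_i)^2\,\big|(z_j)_+^2-(d_i)_+^2\big|\le2\|Z-\Pi_0Z\|_F\le2\varepsilon .$$
Hence some $P_t$ with $1\le p_t\le3p/4$ has defect at most $8\varepsilon$. There are at most $r$ candidates of such rank. The one with the smallest estimate has defect at most $(\sqrt{8\varepsilon}+2\varepsilon)^2\le10\varepsilon$.

After $O(\log r)$ rounds we have $P=xx^T$ with $\sum_ix_i^4\ge1-10\varepsilon$. Then some $x_i^2\ge1-10\varepsilon$. □

### 5.4 Proof of Theorem 2

Assume the conclusions of Lemma 2 for both halves. The symbols $\sigma_i,K_i,\lambda_i,\Phi$ refer to $M_1$.

*Coordinates.* Put $\Phi_0z=\sum_iz_iS_i/\sigma_i$. Then $\Phi=\kappa_1\Phi_0$ and $\|\Phi_0\|=O(\sqrt k)=O(n)$. Lemma 2 gives $\dim V=k$, so $\dim V'=k$.

Let $P'$ project onto $V'$, and put $\Phi'=\kappa_1P'\Phi_0$. Then $\|\Phi'-\Phi\|=O(n^{-3})$. The lists
$$\Psi=\Phi(\Phi^T\Phi)^{-1/2},\qquad\Psi'=\Phi'(\Phi'^T\Phi')^{-1/2}$$
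are orthonormal bases of $\kappa_1(V)$ and $U_0$. By Lemma 2 and (5),
$$\|T(\Psi)-T_0\|=O(1/\ell),\qquad\|T(\Psi')-T(\Psi)\|=O(n^{-3}).\tag{7}$$

*Steps 1 and 2 find a new component approximately.* Suppose that $F$ consists, up to signs, of the $S_i$ with $i\in\mathcal F$. In the coordinates $\Psi'$, the subspace in Step 1 is the orthogonal complement of the columns $i\in\mathcal F$ of $\Psi'^T\Phi$. This matrix is within $O(1/\ell)$ of the identity.

The subspace therefore has an orthonormal basis within operator distance $O(1/\ell)$ of $(e_i)_{i\notin\mathcal F}$. In that basis, the form in Step 1 is within $O(1/\ell)$ of the corresponding part of $T_0$. These errors do not accumulate over rounds, because the members of $F$ are exact.

All $\lambda_i$ are bounded away from zero. By the Davis–Kahan perturbation theorem [19], $W$ satisfies Lemma 3 with $\varepsilon=O(1/\ell)$. So, in the coordinates $\Psi'$, Step 2 returns a vector within $O(\ell^{-1/2})$ of $\pm e_i$ for some $i\notin\mathcal F$. The remaining steps commute with a change of sign, so assume the sign is positive.

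*Step 3 converges to a point determined by $M_1$.* First consider the iteration for the exact space $V$, in the coordinates $\Psi$. It sends $x$ to $g(x)/\|g(x)\|$, where
$$g(x)_a=\sum_{b,c,d}T(\Psi)_{(a,c),(b,d)}\,x_bx_cx_d=\lambda_ax_a^3+E(x)_a .$$
By (7), $E$ has norm and Lipschitz constant $O(1/\ell)$ on the unit ball.

On the spherical cap $\|x-e_i\|\le\ell^{-1/3}$ we can thus write
$$\frac{g(x)}{\lambda_ix_i^3}=e_i+h(x),$$
where $\|h(x)\|=O(1/\ell)$ and $h$ is $O(\ell^{-2/3})$-Lipschitz. The iteration maps the cap into itself and at least halves distances. Its unique fixed point $x^{(i)}$ in the cap is within $O(1/\ell)$ of $e_i$. This point depends only on the restrictions of the components to $M_1$.

The same estimates hold for $\Psi'$, and by (7) the two iteration maps differ by $O(n^{-3})$. Hence Step 3 ends within $O(n^{-3})$ of $x^{(i)}$, whatever $V'$ and the starting point in the cap were.

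Put $z=(\Phi^T\Phi)^{-1/2}x^{(i)}$ and $Y^{(i)}=\Phi_0z$. Then $\|z-e_i\|=O(1/\ell)$, and the matrix $Y$ of Step 4 satisfies
$$\|Y-Y^{(i)}\|_F=O(n^{-2}).\tag{8}$$

*Step 4 is exact.* On any triple from $M_2$,
$$\sigma_i\,\partial Y^{(i)}=z_i\,\partial S_i+\sum_{j\ne i}z_j\frac{\sigma_i}{\sigma_j}\,\partial S_j .$$
Condition on the restrictions to $M_1$. This fixes all the coefficients, and those in the sum have Euclidean norm $O(1/\ell)$. The variables $\partial S_j$ are independent and bounded by 1. They have mean zero, because exchanging two items of the triple preserves the conditional distribution and changes the sign.

By Hoeffding's inequality, with high probability the sum is $O(\ell^{-1/2})$ for all $i$ and all triples. This event does not depend on $V'$. With (8), it gives $\sigma_i\,\partial Y=\partial S_i+o(1)$ uniformly on $M_2$. Some triple has $|\partial S_i|=1$, so rounding recovers $\partial S_i$. By (1), $Z=\kappa_2(S_i)$.

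*Step 5 recovers the whole order.* Lemma 2 on $M_2$ gives $\|\kappa_2\Phi_0z\|_F=\Omega(\|z\|)$ for all $z$. Hence $\|Y\|_F=O(n)\|\kappa_2(Y)\|_F$ for all $Y\in V$, and therefore also for all $Y\in V'$.

The matrix $P'S_i$ is within $n^{-3}$ of $S_i$ in Frobenius norm. The minimizer $Y'$ thus satisfies $\|\kappa_2(Y'-P'S_i)\|_F\le2n^{-3}$. It follows that $\|Y'-S_i\|_F=O(n^{-2})$, and rounding returns $S_i$.

Each round adds a new component and takes polynomial time. □

### 5.5 Proof of Theorem 1

Lemma 1 and Theorem 2 give the $S_i$ up to sign. They are linearly independent, so $2C-J$ has a unique expansion in them. Its coefficients are $\pm w_i$, which determines both signs and weights. This proves (i).

For (ii), we show that with high probability the only sign matrices in $V$ are $0$ and the $\pm S_i$.

Fix a set $I$ of $\lceil n/\ell^2\rceil$ items, and condition on their buckets in all components. By Lemma 2, we may assume that the restrictions of the $S_i$ to $I$ are linearly independent. If $\sum_ic_iS_i$ is a sign matrix, its restriction to $I$ determines $c$. This leaves at most $|I|^{|I|}=e^{O(n/\ell)}$ candidate vectors $c$.

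Fix a candidate with two nonzero coordinates, say $c_1$ and $c_2$, and condition also on $B_3,\dots,B_k$. Take three items $t,u,v$ outside $I$. We claim that some choice of strict orders on them, in $B_1$ and $B_2$, prevents $\sum_ic_iS_i$ from being a sign matrix.

Suppose not. For each pair from the triple, let $s$ be the contribution of the other components. All four numbers $s\pm c_1\pm c_2$ lie in $\{0,\pm1\}$. This forces $s=0$ and $|c_1|=|c_2|=\frac12$. Now choose the orders $tuv$ and $vtu$, reversing either one if its coefficient is negative. The sum puts $t$ before $u$ and ties both with $v$, which no bucket order does. This proves the claim.

Expose $\lfloor\alpha n/12\rfloor$ disjoint triples in turn. Throughout, each of the three runs of $B_1$ and of $B_2$ has at least $\alpha n/2$ unfilled places. Each triple therefore rules out the candidate with conditional probability at least $(\alpha/2)^6$. The candidate survives with probability $e^{-\Omega(n)}$, and a union bound eliminates all such candidates. If only one coordinate of $c$ is nonzero, it must be $\pm1$.

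Finally, take any mixture of at most $k$ bucket orders with matrix $C$. By Lemma 1, the span of its sign matrices contains $V$, so they form a basis of $V$. They are therefore the $S_i$ up to sign. Positivity of the weights forces the original signs and weights. □

## 6. AN APPLICATION TO SAMPLED DATA

Suppose that $g$ populations, such as the audiences of different cities, mix the same components in different proportions. Their matrices then supply the span directly, and lattice reduction is not needed.

**THEOREM 3.** *Fix $\alpha>0$, and take $k\le n^2/(\ln n)^{20}$ random $\alpha$-spread bucket orders. Let the weight vectors of $g\ge k$ populations be the rows of any matrix $\Gamma$ whose $k$th singular value is at least $\tau>0$. Suppose we know $k$, and every entry of every pair order matrix to within $\delta=\tau/(n^5\sqrt g)$. With high probability, a polynomial-time algorithm recovers all components exactly and each weight vector to within $O(\delta)$.*

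PROOF. By Lemma 2, the matrix whose rows are the vectorized $S_i$ has $k$th singular value $\Omega(n)$. Multiplying it by $\Gamma$ gives the matrix whose rows are the true matrices $2C-J$. This product has row space $V$ and $k$th singular value $\Omega(\tau n)$.

The error in the data has norm at most $2\delta n\sqrt g$. By Wedin's perturbation theorem [19], the top $k$ right singular vectors of the data span a space within $O(n^{-5})$ of $V$. Theorem 2 now gives the $S_i$ up to sign.

Least squares gives each signed weight vector to within $O(\delta)$. Every column of $\Gamma$ has an entry of at least $\tau/\sqrt g=n^5\delta$, and this fixes the signs. □

By Hoeffding's inequality, $O(\delta^{-2}\log(ng))$ independent answers per pair and population give the required accuracy. Each respondent needs to compare only one pair.

## 7. RELATED WORK

The mixture question comes from [9]. Aledo, Gámez and Rosete [2] formulate it as the optimal set of bucket orders problem. Aledo et al. [1] study the corresponding optimization problem for total orders. On the random inputs considered here, Theorem 1 finds the unique exact fit with the fewest components.

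The closest recovery result is the $o(\log n)$ bound of Farias, Jagabathula and Shah [7]. It belongs to a line of work that also treats other kinds of marginals [10]. Mao and Wu [15] and De, O'Donnell and Servedio [5] learn mixtures with arbitrary components, but from richer observations: groups of comparisons made by one respondent, or whole noisy rankings.

Algebraically, Problem 1 is a hidden subset sum problem, and Lemma 1 adapts the first step of Nguyen and Stern [17]. Coron and Gini [4] find the hidden binary vectors by linearizing one quadratic equation per coordinate. Kueng and Tropp [12] use a related independence condition. Both need the number of coordinates to be quadratic in $k$, which here means $k=O(n)$. Even with an added equation for every triple of items, direct linearization has too few equations beyond $k=O(n^{3/2})$.

Using a fourth-order form to find rank-one matrices in a subspace is the idea of the FOOBI algorithm [6]. Johnston, Lovitz and Vijayaraghavan [11] extend it to generic points of other varieties, including matrices of bounded rank. Those results rely on exact equations and algebraically generic components. Our components are discrete and may have almost full rank, and Lemma 2 takes the place of both assumptions.

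Orthogonal tensor decomposition under errors of small spectral norm was developed by Ma, Shi and Steurer [14] and by Schramm and Steurer [18]. Lemma 3 is a self-contained procedure for the case needed here. Its integral over thresholds is a device of Connes [3]. The martingale bound for permutations goes back to Maurey [16], and decoupling by random colorings is standard.

## 8. CONCLUSIONS

For independent random $\alpha$-spread components with generic weights, the number of bucket orders recoverable from one exact pair order matrix is $n^2$ up to a polylogarithmic factor, and polynomial time suffices. With several well-conditioned populations, the same range is reached from sampled comparisons.

The results are asymptotic, and the exponent 20 has not been optimized. We do not know whether the logarithmic factor can be removed, or whether an efficient algorithm can work with the number of bits in Observation 1(ii). The theorems do not cover correlated components or a single matrix with exactly equal weights.
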